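# Reporting Bias Can Be Undone with an Ideal Language Model, or with Doubly Exponential Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Writers omit the obvious, so the frequency of a sentence is a poor guide to how many writers believe it. This *reporting bias* is often regarded as an inherent limit on learning from text. We prove that, for a broad class of Gricean speakers, it can be removed exactly. If every end-of-text token sampled from an ideal language model is replaced by a redundant sentence, the set of sentences generated is an exact sample of an author's beliefs. We then determine how much data the correction needs. Given $n$ texts, the minimax error in the fraction of authors who believe a sentence is $n^{-\min(\gamma,1/2)+o(1)}$, where $\gamma$ is an explicit function of three production costs. In the worst case, constant accuracy requires a corpus doubly exponential in the cost of the sentence, even for a learner who already knows what every sentence means.

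## 1 Introduction

Bender and Koller (2020) argued that a language model (LM) trained only on form cannot acquire meaning. Merrill, Warstadt, and Linzen (2022; henceforth MWL) responded with a model of how text is produced. Their authors are Gricean: they weigh the information in a sentence against its cost. MWL derived an equation among text probabilities that holds when one sentence entails another, although their erratum shows that some nearly contradictory pairs satisfy it too. Merrill et al. (2024) evaluated this test on neural LMs.

MWL attach two probabilities to a sentence $y$: the probability $p(y)$ that an author writes it, and the probability $p([\![y]\!])$ that an author believes it. Entailment says little about the second. One can know all the entailments of *My sheep is white* without knowing whether most sheep are white.

Gricean behavior drives the two probabilities apart, because a fact that everyone expects is rarely worth stating. This reporting bias is well documented in corpora and LMs (Gordon and Van Durme, 2013; Shwartz and Choi, 2020), and Paik et al. (2021) conclude that it inherently limits training on text alone. Sorower et al. (2011) compensate for it by building Gricean rules of mention into a rule learner. We ask: **does an ideal LM determine what its authors believe, including the things they almost never say?** We know of no earlier identifiability theorem or sample complexity bound for this question in MWL's model.

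We begin with uniformly truthful speakers, for whom the answer is a factor of two (Theorem 1). For Gricean speakers, the bias depends on an unknown listener and can reverse the order of common and rare facts. Still, stopping and saying something redundant are equally uninformative, so one can be exchanged for the other without disturbing the LM's posterior over authors. An author who is kept talking in this way eventually says everything she believes (Theorem 2).

We next replace the ideal LM by a finite corpus and find the exact minimax exponent for estimating how many authors believe a sentence (Theorem 3). MWL's corpus bound for their entailment score is exponential in the cost of the sentences. For beliefs, a doubly exponential corpus is sufficient and, in the worst case, necessary. We also show how errors in an LM affect the extracted beliefs (Theorem 4). Finally, extraction becomes impossible if authors choose whole texts at once rather than one sentence at a time (Theorem 5).

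Our main contribution is thus to extract from an ideal LM the whole distribution of its authors' beliefs, of which entailment reflects only the support, and to determine how much text this takes.

## 2 Definitions

### 2.1 Sentences, Worlds, and Speakers

We use MWL's framework. There is a finite set $\mathcal X$ of sentences and a countable set $\mathcal W$ of worlds, which represent authors' belief states. A sentence $s$ denotes a set $[\![s]\!]\subseteq\mathcal W$. A text denotes the intersection of the denotations of its sentences, and $z$ *entails* $s$ if $[\![z]\!]\subseteq[\![s]\!]$. The end token $\mathsf{eos}$ is true in every world.

An author draws $w$ from a prior $p(w)>0$. She then draws sentences from a speaker model $p(s\mid z,w)$, where $z$ is the text so far, until she draws $\mathsf{eos}$. We write $p(z)$ for the probability that her text begins with $z$, averaged over $w$. The *ideal LM* is $p(s\mid z)=p(zs)/p(z)$.

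### 2.2 Beliefs and Fillers

The *belief set* of a world is $B(w)=\{s\in\mathcal X: w\in[\![s]\!]\}$. Fix a *prompt* $x\in\mathcal X^*$ with $p(x)>0$.

**Definition 1.** The *belief rate* of a sentence $y$ is
$$\beta=\sum_{w\in[\![y]\!]}p(w\mid x),\qquad\text{where } p(w\mid x)\propto p(w)\,p(x\mid w).$$

Among the authors who begin with $x$, a fraction $\beta$ believe $y$. For the empty prompt, $\beta=p([\![y]\!])$.

**Definition 2.** A *filler* is a sentence $f\neq y$ entailed by the prompt. We write $P_j$ for the probability that the continuation of $x$ contains $y$ and has exactly $j$ copies of $f$ before its first $y$.

The numbers $P_j$ depend only on text probabilities. Their sum is the probability that $y$ is mentioned.

**Example.** Let $x$ be *I own a sheep* and $y$ be *My sheep is white*. We expect $\beta$ to be large and $\sum_jP_j$ to be tiny. The filler can be a repetition of $x$ or a tautology.

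## 3 Uniformly Truthful Speakers

MWL's *uniformly truthful* speaker draws each sentence uniformly from $B(w)\cup\{\mathsf{eos}\}$.

**Theorem 1.** *For a uniformly truthful speaker, $\beta=2\sum_jP_j$.*

*Proof.* An author who does not believe $y$ never says it. An author who believes it gives $y$ and $\mathsf{eos}$ equal probability at every step, so $y$ comes first with probability $1/2$. ∎

### 3.1 Discussion

Mentioning a belief is a race between stating it and stopping. Here the odds in that race are known and are the same for all believers. For Gricean speakers, they vary with the sentence, the world, and everything said so far.

## 4 Gricean Speakers

### 4.1 Definition

A *listener* assigns a distribution $\ell(w\mid z)$ to each consistent text, and we set $\ell(w\mid z)=0$ for inconsistent $z$. The information in $s$ after $z$ is $I(s\mid z;w)=\log\ell(w\mid zs)-\log\ell(w\mid z)$.

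**Definition 3.** A speaker is *Gricean* if there are a listener $\ell$, a rationality $\alpha>0$, and costs $c(s)$ such that, for $w\in[\![z]\!]$ and $s\in\mathcal X\cup\{\mathsf{eos}\}$,
$$p(s\mid z,w)\ \propto\ r(s\mid z,w):=\exp\big(\alpha I(s\mid z;w)-c(s)\big).$$
The listener must satisfy two conditions:

- **(G1)** $\ell(\cdot\mid z)$ depends on $z$ only through $[\![z]\!]$, and its support is $[\![z]\!]$.
- **(G2)** $I(s\mid z;w)\ge0$ whenever $w\in[\![zs]\!]$.

The speaker is *standard* if $\ell(\cdot\mid z)$ is the true prior conditioned on $[\![z]\!]$.

This is MWL's locally normalized production rule. Condition (G1) strengthens their requirement that entailed sentences carry no information, and it includes the truthfulness assumed in their erratum. Condition (G2) is a sentence-by-sentence form of an assumption in their corpus bound. Standard speakers satisfy both. They are the basic speakers of the rational speech acts model (Goodman and Frank, 2016), used in MWL's experiments.

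We call $e^{-c(s)}$ the *weight* of $s$, and $r(s\mid z,w)$ its *rate*. A false sentence has rate zero. An entailed sentence has rate equal to its weight. By (G2), every true sentence has rate at least its weight.

### 4.2 Results

Let $\kappa=1+\exp(c(f)-c(\mathsf{eos}))$. We start from a conditional form of MWL's observation that repetition reveals cost.

**Lemma 1.** *If $z$ extends $x$ and $w\in[\![z]\!]$, then $p(\mathsf{eos}\mid z,w)=(\kappa-1)\,p(f\mid z,w)$. The same identity holds for the ideal LM, so $\kappa=1+p(x\,\mathsf{eos})/p(xf)$.*

*Proof.* Both $f$ and $\mathsf{eos}$ are entailed by $z$, so their rates equal their weights. Averaging over $p(w\mid z)$ preserves the identity. ∎

**Definition 4.** *Filler decoding* starts from $x$ and repeatedly samples the next sentence from the LM. When the sample is $\mathsf{eos}$, it appends $f$ instead and continues. Its *output* is the set of sentences that are ever appended.

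**Theorem 2.** *For any Gricean speaker, the output of filler decoding from the ideal LM has exactly the distribution of $B(w)$ for $w\sim p(w\mid x)$. This holds even without (G2).*

*Proof.* By Lemma 1, the decoder appends $f$ with $\kappa$ times its LM probability, and any other sentence with its LM probability. Let $z\in\mathcal X^*$ contain $j$ copies of $f$. The decoded continuation begins with $z$ with probability
$$\kappa^j\,p(z\mid x)=\sum_w p(w\mid x)\cdot\kappa^j\,p(z\mid x,w).$$
By Lemma 1 again, $\kappa^jp(z\mid x,w)$ is the corresponding probability when the decoder is run on the single author $w$. So decoding from the LM has the same law as drawing $w\sim p(w\mid x)$ and decoding from that author.

Fix $w$. Sentences outside $B(w)$ are never appended. Texts have only finitely many denotations, so by (G1) the author uses only finitely many next-sentence distributions. Each gives positive probability to every sentence of $B(w)$. Every such sentence therefore has probability bounded away from zero at each step, and it almost surely appears. ∎

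Summing the decoder's probabilities over continuations that end at their first $y$ gives a closed form.

**Corollary 2.1.** *For any Gricean speaker,*
$$\beta=\sum_{j\ge0}\left(1+\frac{p(x\,\mathsf{eos})}{p(xf)}\right)^{j}P_j. \tag{1}$$

### 4.3 Discussion

The decoder needs no knowledge of the denotations, costs, rationality, or listener. The last three may even differ between authors, provided $c(f)-c(\mathsf{eos})$ does not: the proof is unchanged if they are drawn together with $w$.

It is essential to *replace* the end token. Forbidding it and renormalizing can give the wrong answer. Take a standard speaker with $\alpha=2$ and a population in which 90% of authors have a white sheep and 10% a black one. The language contains a sentence for each color, with $10^{-4}$ times the weight of $\mathsf{eos}$, and a tautology of negligible weight. White is mentioned with probability about $1.1\times10^{-4}$, and black with probability about $9.9\times10^{-4}$. With $\mathsf{eos}$ forbidden, about 90% of runs report a black sheep. Under filler decoding, exactly 10% do.

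The procedure resembles the budget forcing of Muennighoff et al. (2025), who append "Wait" when a model tries to stop reasoning. Equation (1) is a form of inverse probability weighting (Horvitz and Thompson, 1952), with Gricean redundancy supplying the weights. Theorem 2 is compatible with Cheng and Cotterell's (2026) limits on recovering the meaning behind a particular utterance, since it recovers a distribution over authors' beliefs.

## 5 Decoding Beliefs from Empirical Text Frequencies

Equation (1) gives large coefficients to rare texts, so it is natural to ask how well $\beta$ can be estimated from a corpus. Adding a constant to all costs does not change the speaker. We use this freedom to normalize three weights:
$$k=e^{-c(y)},\qquad u=e^{-c(\mathsf{eos})},\qquad v=e^{-c(f)},\qquad k+u+v=1.$$

An estimator is given $x,y,f$, these weights, and $n$ independent continuations of $x$. Let $\mathcal R_n$ be the minimax value of $\mathbb E|\hat\beta-\beta|$, where the worst case ranges over all languages, priors, prompts, and Gricean speakers with the given weights.

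**Theorem 3.** *Let*
$$\gamma=\frac{\operatorname{artanh}\big(k/\sqrt{1-v}\big)}{\operatorname{artanh}\sqrt{1-v}}.$$
*For fixed $(k,u,v)$, as $n\to\infty$,*
$$\mathcal R_n=n^{-\min(\gamma,\,1/2)+o(1)}.$$
*Moreover, for every $n\ge1$,*
$$\mathcal R_n\ge\tfrac14\,(2n)^{-k/(u+k)}. \tag{2}$$
*Both lower bounds hold for standard speakers with any fixed $\alpha>0$ and the empty prompt, even if the estimator is told $\alpha$, all costs, and all denotations.*

Appendices B and C contain the proof. The rate is slower than $n^{-1/2}$ by a power of $n$ exactly when $k<1-\sqrt v$. For example, $k=0.01$ and $u=v$ give $\gamma\approx0.016$.

**Corollary 3.1.** *Achieving $\mathcal R_n\le1/8$ requires*
$$n\ \ge\ 2^{u/k}=2^{\exp(c(y)-c(\mathsf{eos}))}.$$
*For fixed $u/v$ and $k\le1/2$, a corpus of size $2^{O(u/k)}$ suffices.*

In MWL's calibration, each word divides the weight of a sentence by 21. They estimate that about $10^{10}$ training sentences suffice for their entailment score on four-word sentences. Counting $\mathsf{eos}$ as zero words, Corollary 3.1 requires $2^{441}>10^{132}$ texts for a worst-case guarantee on the belief rate of a two-word sentence.

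The proof treats the author as speaking in continuous time. Estimating $\beta$ then resembles estimating a cure fraction under censoring (Maller and Zhou, 1996), except that time is hidden and the fillers serve as a noisy clock. Our estimator sums (1) after a conformal change of variable, in the spirit of the Euler transform used for unseen species (Good and Toulmin, 1956; Efron and Thisted, 1976). Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) use complex analysis to obtain sharp rates for related extrapolation problems.

The main work in the lower bound is to show that the rest of the text need not help. We construct standard speakers whose other sentences control when $y$ is said but reveal almost nothing about elapsed time.

## 6 Decoding Beliefs from LMs

A trained LM $\hat p$ has a limited context and nonzero excess loss. We measure the latter by the divergence $\mathrm{KL}(p\,\|\,\hat p)$ between distributions over complete continuations of $x$.

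**Theorem 4.**

*(a) Fix $(k,u,v)$. There is a rule that, given $\delta$ and any $\hat p$ within divergence $\delta$ of a Gricean $p$ with these weights, estimates $\beta$ with error at most $\delta^{\min(\gamma,1/2)-o(1)}$ as $\delta\to0$.*

*(b) Let $k\le1/2$ and $L\ge1$. On the language $\{y,f\}$, there are a Gricean speaker and two priors whose values of $p([\![y]\!])$ differ by at least $\exp(-4kL^2)$, yet which give the same probability to every text of at most $L$ sentences, counting $\mathsf{eos}$. A single LM is within divergence $\kappa^{-L}$ of both.*

The proof is in Appendix D. For small $k$, take $L=\lfloor 1/(10\sqrt k)\rfloor$. Then at least 96% of one population believes $y$, and at most 4% of the other does. Distinguishing them requires a context exponentially long in $c(y)$. For fixed $u/v$, an LM can fit both with excess loss doubly exponentially small in $c(y)$. The doubly exponential obstacle is therefore present even in a language of two sentences.

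## 7 Generality of Extracting Beliefs

MWL remark that their analysis also applies to *globally normalized* speakers. Such a speaker chooses a complete text $z$ with probability proportional to $\ell(w\mid z)^\alpha e^{-c(z)}$, where costs add over sentences. For beliefs, the choice of normalization decides whether extraction is possible.

**Theorem 5.** *For any $\beta,\beta'\in(0,1)$, there are two globally normalized standard speakers with identical ideal LMs and with $p([\![y]\!])$ equal to $\beta$ and $\beta'$, respectively. They have the same denotations, the same costs, and $\alpha=2$.*

*Proof.* Let $\mathcal X=\{y,f\}$ with $f$ a tautology, and take two worlds, with $y$ true in one. Give $f$ weight $1/2$, and give $y$ the weight $t$ for which $t/(1/2-t)=\beta\beta'$. The strings without $y$ have total weight $2$. Those with $y$ have total weight $1/(1/2-t)-2=2\beta\beta'$.

Under the prior $p([\![y]\!])=\beta$, mentioning $y$ multiplies $\ell(w\mid z)^2$ by $\beta^{-2}$. A believer therefore mentions $y$ with odds $\beta'/\beta$, and a random text mentions it with probability $\beta\beta'/(\beta+\beta')$. This expression is symmetric in $\beta$ and $\beta'$. Conditional on whether $y$ is mentioned, the distribution of the text depends only on the weights. ∎

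## 8 Conclusion

When Gricean authors write one sentence at a time, their text distribution determines their beliefs, and a simple change to decoding samples those beliefs exactly. The information lies in the probabilities of very redundant texts. In the worst case, no estimator can reach it without a corpus doubly exponential in the cost of the sentence. Within this model, reporting bias is a statistical obstacle, and Theorem 3 gives its exact exponent. It remains open which natural restrictions on the prior would permit faster rates.

## A Limitations

**Speaker assumptions.** Condition (G1) excludes listeners who distinguish equivalent texts, which MWL's definition permits. Human redundancy also serves purposes absent from this model (Merrill et al., 2024). We report no experiments and make no claim about filler decoding in current neural LMs.

**What is extracted.** We recover authors' beliefs, which may be mistaken. Using the empty prompt requires a tautology in the language. Without one, averaging over first sentences gives the beliefs of the authors of nonempty texts.

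**Worst-case bounds.** The hard languages for Theorem 3 are extremely large and depend on $n$. The two-sentence language of Theorem 4 gives a weaker, though still doubly exponential, obstacle. Our upper bounds assume that $(k,u,v)$ is known.

## B Proofs for Upper Bounds

Let $a=\sqrt{1-v}$, so that $0<k<a<1$. Note that $\kappa v=1-k$.

### B.1 Speaking in Continuous Time

**Lemma 2.** *There is a random time $\tau\in(0,\infty]$ such that:*

1. *$\Pr[\tau<\infty]=\beta$ and $\Pr[t<\tau<\infty]\le\beta e^{-kt}$.*
2. *$\kappa^jP_j$ is the probability that $\tau<\infty$ and exactly $j$ points of an independent Poisson process of rate $1-k$ precede $\tau$.*

*Proof.* Draw $w\sim p(w\mid x)$. Run a continuous-time chain that, in context $z$, appends each $s$ at rate $r(s\mid z,w)$, and let it continue past $\mathsf{eos}$. The symbols up to the first $\mathsf{eos}$ have the law of the author's continuation.

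Let $\tau$ be the first time $y$ is appended. The rate of $y$ is always zero if $y$ is false, and always at least $k$ if it is true. This gives item 1.

The symbols $f$ and $\mathsf{eos}$ have constant rates $v$ and $u$. By (G1), appending them changes no rate. Together they therefore form a Poisson process of rate $1-k$, independent of $w$ and of the other symbols. Each of its points is independently an $f$ with probability $1/\kappa$. The event defining $P_j$ occurs exactly when $\tau<\infty$, exactly $j$ points precede $\tau$, and all of them are $f$. This gives item 2. ∎

Given $\tau<\infty$, the time $\tau$ is stochastically dominated by an exponential variable of rate $k$. Hence
$$\sum_{j\ge m}\kappa^jP_j\le(1-k)^m,\qquad\text{and in particular}\qquad P_j\le v^j. \tag{3}$$
The same domination shows that
$$H(\zeta)=\mathbb E\big[e^{(k-\zeta)\tau};\ \tau<\infty\big]$$
is analytic for $\operatorname{Re}\zeta>0$, with $|H(\zeta)|\le\max(1,k/\operatorname{Re}\zeta)$. By the Poisson generating function,
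$$H(k)=\beta,\qquad H(\zeta)=\sum_jP_j\Big(\frac{1-\zeta}{v}\Big)^j\quad\text{for }|1-\zeta|<1. \tag{4}$$

### B.2 A Change of Variable

The map $\omega(\zeta)=(a-\zeta)/(a+\zeta)$ sends the right half-plane onto the unit disc. Since $(1-\sqrt v)(1+\sqrt v)=a^2$, it sends $1\mp\sqrt v$ to $\pm R$, where
$$R=\frac{a-1+\sqrt v}{a+1-\sqrt v}=\sqrt{\frac{1-a}{1+a}}=e^{-\operatorname{artanh}a}.$$
It is a real Möbius map, so it sends the disc $|1-\zeta|\le\sqrt v$ onto the disc $|\omega|\le R$. Also,
$$\omega(k)=e^{-2\operatorname{artanh}(k/a)}=R^{2\gamma}. \tag{5}$$
In particular, $\gamma<1/2$ exactly when $k<1-\sqrt v$.

### B.3 The Estimator

**Lemma 3.** *Suppose $0\le\hat P_j\le v^j$ and $\mathbb E|\hat P_j-P_j|\le\varepsilon v^{j/2}$ for all $j$. Then $\beta$ can be estimated from the $\hat P_j$ with expected error at most $\varepsilon^{\min(2\gamma,1)-o(1)}$ as $\varepsilon\to0$, uniformly over speakers with the given weights.*

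*Proof.* Define $\hat H$ on $|1-\zeta|<1$ by substituting $\hat P_j$ into (4). Expand both functions in the variable $\omega$ around $0$, as $H=\sum_i\phi_i\omega^i$ and $\hat H=\sum_i\hat\phi_i\omega^i$. Set
$$\hat\beta=\sum_{i<m}\hat\phi_iR^{2\gamma i},\qquad m=\lceil\log\varepsilon/\log R\rceil.$$

Choose $0<R_1<R$ and $R^{2\gamma}<R_2<1$. Below, $C$ denotes constants depending only on these radii and the weights.

On $|\omega|=R_1$, we have $|1-\zeta|\le\rho$ for some $\rho<\sqrt v$. So on this circle,
$$\mathbb E|\hat H-H|\le\varepsilon\sum_j(\rho/\sqrt v)^j\le C\varepsilon.$$
Cauchy's formula gives $\mathbb E|\hat\phi_i-\phi_i|\le C\varepsilon R_1^{-i}$. On $|\omega|=R_2$, we have $|H|\le C$, so $|\phi_i|\le CR_2^{-i}$. By (4) and (5),
$$\mathbb E|\hat\beta-\beta|\le C\varepsilon\sum_{i<m}\Big(\frac{R^{2\gamma}}{R_1}\Big)^i+C\Big(\frac{R^{2\gamma}}{R_2}\Big)^m.$$
We have $R\varepsilon\le R^m\le\varepsilon$. For any $\eta>0$, taking $R_1$ close to $R$ and $R_2$ close to $1$ therefore makes the right side $O(\varepsilon^{\min(2\gamma,1)-\eta})$. ∎

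**Upper bound in Theorem 3.** Let $\hat P_j$ be the empirical frequency, capped at $v^j$. By (3), $\mathbb E|\hat P_j-P_j|\le\sqrt{v^j/n}$. Apply Lemma 3 with $\varepsilon=n^{-1/2}$. ∎

**Sufficiency in Corollary 3.1.** Truncate (1) to $j<m=\lceil(\log16)/k\rceil$ and insert uncapped empirical frequencies. By (3), the bias is at most $1/16$. Each text contributes a value in $[0,\kappa^m]$, so the standard deviation is at most $1/16$ once $n\ge256\kappa^{2m}$. For fixed $u/v$ and $k\le1/2$, this is $2^{O(u/k)}$. ∎

## C Proofs for Lower Bounds

### C.1 A Reduced Model

Let $\mu$ be a measure on $(0,\infty]$ with total mass $\beta(\mu)\in(0,1]$. An author is a believer with probability $\beta(\mu)$, in which case she draws a *deadline* $\sigma\sim\mu/\beta(\mu)$.

Every author emits $f$ and $\mathsf{eos}$ according to independent Poisson processes of rates $v$ and $u$. A believer also emits $y$ according to an independent Poisson process of rate $k$. If she has not emitted $y$ by time $\sigma$, she emits it then.

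Her *skeleton* is the sequence of symbols up to the first $\mathsf{eos}$, and $S_\mu$ denotes its law. The first time $\tau$ at which she emits $y$ satisfies
$$\Pr[t<\tau<\infty]=e^{-kt}\mu((t,\infty]). \tag{6}$$
So Lemma 2, (3), and (4) hold for skeletons as well.

**Lemma 4.** *For any such $\mu_0,\mu_1$, any $n$, and any $\alpha>0$,*
$$\mathcal R_n\ge\tfrac12\,|\beta(\mu_0)-\beta(\mu_1)|\,\Big(1-\mathrm{TV}\big(S_{\mu_0}^{\otimes n},S_{\mu_1}^{\otimes n}\big)\Big),$$
*where $\mathrm{TV}$ is total variation distance. This holds under all the restrictions in the last sentence of Theorem 3.*

We use the following result, with all values doubled to make them even.

**Fact** (Gravin et al., 2023, Lemma 2.4). *For every $G$ and $\varepsilon>0$, there are an integer $N$ and random even integers $0<J_1<\dots<J_G<N$ such that the subsequences at any two index sets of equal size have laws within $\varepsilon$ in total variation.*

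### C.2 Proof of Lemma 4

Fix $\varepsilon>0$. We construct a speaker for each $\mu\in\{\mu_0,\mu_1\}$, choosing the same numerical parameters for both. We repeatedly use one observation. If the rates of a family of chains converge along every text that the limiting chain can produce, and the limiting chain stops almost surely, then the text laws converge in total variation. This follows from Scheffé's lemma.

**Step 1: Replace deadlines by phases.** Let $\Lambda$ be a large integer and $G=\Lambda^2$. Cut time into phases $1,2,\dots$ at the points of an independent Poisson process of rate $\Lambda$. Put $i^*=\lceil\Lambda\sigma\rceil$ if this is at most $G$. Otherwise, and for nonbelievers, put $i^*=\infty$.

Replace the deadline by the start of phase $i^*$ plus an independent exponential time of rate $\sqrt\Lambda-k$. A believer who has not yet said $y$ now says it at rate $k$ before phase $i^*$, and at rate $\sqrt\Lambda$ from then on.

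As $\Lambda\to\infty$, the new deadline converges in probability to $\sigma$. Almost surely, $\sigma$ is not a point of the three emission processes. The longest phase meeting any bounded interval also tends to zero in probability. We can therefore fix $\Lambda$ so that, with probability at least $1-\varepsilon$, the skeleton is unchanged and its symbols fall in distinct phases $i_1<\dots<i_r\le G$.

**Step 2: Express the phases as sentences.** Draw $J=(J_1,\dots,J_G)$ from the Fact, independently of everything else. An author's *type* $\theta$ records whether she is a believer, together with $i^*$ and $J$. Types range over a finite set $\Theta$.

Add sentences $d_1,\dots,d_N$, to be said in order. An author is at *level* $j$ when she has said $j$ of them. For a large number $A$, and with $J_\infty=\infty$, define
$$b_j=\begin{cases}\Lambda&j\in\{J_1,\dots,J_G\},\\ A&\text{otherwise,}\end{cases}\qquad h_j=\begin{cases}k&j<J_{i^*},\\ \sqrt\Lambda&j\ge J_{i^*}.\end{cases}$$
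Consider the chain with the following rates at level $j$.

| Symbol | Before the first $y$ | After the first $y$ |
|---|---|---|
| $d_{j+1}$, if $j<N$ | $b_j$ | $b_jh_{j+1}/h_j$ |
| $y$, for believers | $h_j$ | $k$ |
| $f$ | $v$ | $v$ |
| $\mathsf{eos}$ | $u$ | $u$ |

The factor $h_{j+1}/h_j$ differs from $1$ only at the odd level $J_{i^*}-1$, where it increases the rate $A$. So, as $A\to\infty$, the levels below $N$ other than the $J_i$ are crossed instantly, and level $J_i$ plays the role of phase $i$.

Fix $A$ large. We can then couple the chain with Step 1 so that, with probability at least $1-2\varepsilon$, its text is the skeleton padded with $d_1,d_2,\dots$, with exactly $J_{i_t}$ padding sentences before the $t$-th skeleton symbol.

The sequence $J$ is independent of the skeleton and of $i_1,\dots,i_r$. By the Fact, replacing each $J_{i_t}$ by $J_t$ changes the law by at most $\varepsilon$. Thus the text law is within $3\varepsilon$ of a randomized function of the skeleton alone, and this function does not depend on $\mu$.

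**Step 3: Obtain these rates from a listener.** For each type $\theta$, introduce auxiliary worlds $e_{j,0},e_{j,1}$ for $0\le j\le N$. In both, every padding sentence except $d_{j+1}$ is true, and all are true if $j=N$. The sentence $y$ is true in $e_{j,1}$ and false in $e_{j,0}$. The filler is true everywhere.

Give each padding sentence weight $\xi$. Let $\pi_\theta$ be the probability distribution with masses $\rho_jq_j$ on $e_{j,1}$ and $\rho_j(1-q_j)$ on $e_{j,0}$, where
$$q_j=(k/h_j)^{1/\alpha},\qquad \rho_{j+1}/\rho_j=(\xi/b_j)^{1/\alpha}.$$

Consider an author who believes all the padding sentences and whose listener conditions $\pi_\theta$ on the text. The rate of a true sentence is its weight times its conditional probability raised to the power $-\alpha$.

At level $j$, the surviving worlds have index at least $j$. As $\xi\to0$, index $j$ carries almost all their mass, whether or not $y$ has been said. The rates therefore have the following limits:

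- The rate of $d_{j+1}$ before $y$ tends to $\xi(\rho_j/\rho_{j+1})^\alpha=b_j$.
- Its rate after $y$ tends to $b_j(q_j/q_{j+1})^\alpha=b_jh_{j+1}/h_j$.
- The rate of the first $y$ tends to $kq_j^{-\alpha}=h_j$.
- The rate of every other padding sentence tends to zero.

The remaining rates are exactly $k,v,u$. Fix $\xi$ so that, for every type, the text law is within $\varepsilon$ of the one in Step 2.

**Step 4: Give the listener the true prior.** Introduce worlds $w_1,\dots,w_M$, each with prior mass $(1-\eta)/M$. Assign them types whose empirical distribution tends to the law of $\theta$ as $M\to\infty$. In $w_i$, all padding sentences are true, and $y$ is true exactly when the type is a believer. Give the auxiliary worlds of type $\theta$ the masses $\eta\pi_\theta/|\Theta|$.

Add sentences $g_1,\dots,g_M$, each of weight $\eta^{\alpha/2}$. Let $g_i$ be true exactly in $w_i$ and in the auxiliary worlds of its type. Take the standard speaker for this prior, and let first $M\to\infty$ and then $\eta\to0$. In this limit, $p([\![y]\!])\to\beta(\mu)>0$.

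In $w_i$, the initial rate of $g_i$ approaches $\eta^{\alpha/2}(\eta/|\Theta|)^{-\alpha}$, which tends to infinity. The other true sentences are bounded in number and have bounded initial rates. So the text begins with $g_i$ with probability tending to one.

After $g_i$, the listener's distribution tends to $\pi_\theta$. Every context true in $w_i$ is also true in $e_{N,1}$, which has positive mass under $\pi_\theta$. Hence the rates converge to those of Step 3, while the rate of repeating $g_i$ tends to zero.

Fix $\eta$ and $M$ so that the errors in this step are at most $\varepsilon$ and $n^2/M\le\varepsilon$. Up to total variation $O(\varepsilon)$, a text now consists of a uniformly chosen $g_i$ followed by a text from Step 2 with the type of $w_i$.

**Step 5: Compare the corpora.** Permute the names $g_1,\dots,g_M$ uniformly at random. This gives a random model with the same value of $p([\![y]\!])$. With probability at least $1-\varepsilon$, the $n$ uniformly chosen indices are distinct. Their names are then a uniformly random sequence of distinct names, independent of the rest of the corpus.

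Thus, averaged over the permutation, the corpus is within $O(n\varepsilon)$ of a randomized function of $n$ independent skeletons. This function is the same for $\mu_0$ and $\mu_1$.

Identify each world with its truth assignment to $\mathcal X$, which does not affect a standard speaker. Let $\mathcal W$ consist of all assignments making $f$ true, and mix each prior with a sufficiently small multiple of the uniform distribution. The priors now have full support, and by continuity the estimates above still hold. All the models share $\mathcal X$, $\mathcal W$, the denotations, the costs, and $\alpha$.

For corpus laws $F_0,F_1$ with targets $\beta_0,\beta_1$, every estimator satisfies Le Cam's inequality
$$\mathbb E_{F_0}|\hat\beta-\beta_0|+\mathbb E_{F_1}|\hat\beta-\beta_1|\ge|\beta_0-\beta_1|\,\big(1-\mathrm{TV}(F_0,F_1)\big).$$
Apply it to the two averaged corpus laws and let $\varepsilon\to0$. ∎

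### C.3 The Bound for Every Corpus Size

Choose $T$ with $e^{-(u+k)T}=1/(2n)$. Let $\mu_1$ be the unit mass at $\infty$, and let $\mu_0$ have density $ke^{k(t-T)}$ on $(0,T)$. Their total masses differ by $e^{-kT}=(2n)^{-k/(u+k)}$.

By (6), $\tau$ has density $ke^{-kt}$ on $(0,T)$ under both measures. The skeletons can therefore be coupled to agree unless neither $y$ nor $\mathsf{eos}$ occurs by time $T$. That event has probability $1/(2n)$, so the laws of $n$ skeletons are within $1/2$ in total variation. Lemma 4 gives (2). Rearranging (2) gives the necessity claim of Corollary 3.1. ∎

### C.4 The Sharp Exponent

Here constants depend only on $(k,u,v)$.

**The two measures.** For an integer $m\ge0$, let $\psi$ be the function on $(0,\infty)$ with Laplace transform $\omega(\zeta)^m/(a+\zeta)$. It is a real polynomial times $e^{-at}$. On the imaginary axis, the transform has modulus $1/|a+\zeta|$, and its derivative has modulus at most $(2m+1)/|a+\zeta|^2$. By Cauchy–Schwarz and Plancherel,
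$$\|\psi\|_1\le\|(1+t)\psi\|_2\le C(m+1).$$

For $\lambda>0$, define
$$D(t)=\lambda e^{kt}\int_t^\infty e^{-kt'}\psi(t')\,dt'.$$
Let $\nu$ be the signed measure with density $-D'=\lambda\psi-kD$, so that $\nu((t,\infty])=D(t)$. By Fubini, $k\|D\|_1\le\lambda\|\psi\|_1$. Hence there is a constant $\lambda_0>0$ such that $|\nu|$ has mass at most $1/4$ whenever $\lambda\le\lambda_0/(m+1)$.

Let $\mu_1$ and $\mu_0$ be the positive and negative parts of $\nu$, each with an added atom of mass $1/2$ at $\infty$. Both have total mass in $[1/2,3/4]$. Write $\Delta$ for the difference between corresponding quantities in the two models.

By (6), the densities of $\tau$ differ by $\lambda e^{-kt}\psi(t)$. Therefore
$$\Delta H(\zeta)=\frac{\lambda\,\omega(\zeta)^m}{a+\zeta},\qquad \Delta\beta=\frac{\lambda R^{2\gamma m}}{a+k}. \tag{7}$$

**Distance between the skeletons.** A skeleton either begins with $f^jy$, with probability $P_j$, or equals $f^j\,\mathsf{eos}$, with a probability we call $Q_j$. After the first $y$, its law is the same in both models. So only these outcomes contribute to the $\chi^2$ divergence.

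Let $\varepsilon=\lambda R^m/a$. On the circle $|1-\zeta|=\sqrt v$, we have $|\Delta H|\le\varepsilon$. Parseval's identity applied to (4) gives
$$\sum_j(\Delta P_j)^2/v^j\le\varepsilon^2.$$
The atom at $\infty$ ensures $P_j\ge kv^j/2$. Hence $\sum_j(\Delta P_j)^2/P_j\le2\varepsilon^2/k$.

The skeleton equals $f^j\,\mathsf{eos}$ when the first $j+1$ points of the combined $f$ and $\mathsf{eos}$ process precede $\tau$ and carry those labels. So
$$Q_j=\kappa^{-j}(1-\kappa^{-1})\Big(1-\sum_{i\le j}\kappa^iP_i\Big).$$
The last factor is at least $1-\beta\ge1/4$. Using $|\Delta P_i|\le\varepsilon v^{i/2}$, we obtain
$$\frac{(\Delta Q_j)^2}{Q_j}\le4\varepsilon^2(j+1)^2\max(\kappa^{-1},\kappa v)^j.$$
This is summable because $\kappa>1$ and $\kappa v=1-k<1$.

The $\chi^2$ divergence between the skeleton laws is thus at most $C\lambda^2R^{2m}$. Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality gives
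$$\mathrm{TV}\big(S_{\mu_0}^{\otimes n},S_{\mu_1}^{\otimes n}\big)\le C\sqrt n\,\lambda R^m. \tag{8}$$

**Choice of parameters.** Take $\lambda=\lambda_0/(m+1)$ and $m=\log n/(2\log(1/R))+O(1)$, large enough that (8) is at most $1/2$. By (7) and Lemma 4, $\mathcal R_n=\Omega(n^{-\gamma}/\log n)$.

Alternatively, take $m=0$ and let $\lambda$ be a small multiple of $n^{-1/2}$. This gives $\mathcal R_n=\Omega(n^{-1/2})$. The two bounds complete the proof of Theorem 3. ∎

## D Proof of Theorem 4

**Part (a).** Let $\hat P_j$ be the probability under $\hat p$ of the event defining $P_j$, capped at $v^j$. KL divergence dominates squared Hellinger distance, so $|\hat P_j^{1/2}-P_j^{1/2}|\le\sqrt\delta$. With (3), this gives $|\hat P_j-P_j|\le2\sqrt\delta\,v^{j/2}$. Apply Lemma 3.

**Part (b).** We match moments using Chebyshev polynomials, as in support size estimation (Wu and Yang, 2019). Let $q_0,\dots,q_L$ be the extremal points of the Chebyshev polynomial $T_L$, mapped affinely from $[-1,1]$ onto $[(1-k)/2,\,1-k]$. Put $h_i=(1-k)(1/q_i-1)\ge k$.

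Take worlds $w_0,\dots,w_L$ where $y$ is true and one world $w_*$ where it is false. Let $f$ be a tautology. Define the listener by
$$\ell(w_i\mid y)=\frac1{L+1},\qquad \ell(w_i)=\frac{(k/h_i)^{1/\alpha}}{L+1},$$
with the remaining initial mass on $w_*$. That mass is positive because some $h_i>k$. Conditions (G1) and (G2) hold.

In $w_i$, the first $y$ has rate $h_i$. Until it is said, the author therefore chooses one of $f,\mathsf{eos}$ with probability $q_i$ at each step. In $w_*$, this probability is $1$. A prior is thus a distribution of a variable $q$ on $\{q_0,\dots,q_L,1\}$, and
$$p(f^j)=\kappa^{-j}\,\mathbb E[q^j],\qquad p(f^jy)=\kappa^{-j}\,\mathbb E[q^j(1-q)],\qquad p(f^j\,\mathsf{eos})=\kappa^{-j}(1-\kappa^{-1})\,\mathbb E[q^{j+1}].$$
After the first $y$, the text does not depend on the world. So two priors with the same first $L$ moments agree on all texts of at most $L$ sentences, and on all complete texts that do not begin with $f^L$.

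Let $\lambda_i$ be the Lagrange coefficients satisfying $F(1)=\sum_i\lambda_iF(q_i)$ for every polynomial $F$ of degree at most $L$. Since $1$ lies to the right of all the nodes, their signs alternate. Taking $F$ to be the rescaled Chebyshev polynomial gives
$$\sum_i|\lambda_i|=T_L\Big(1+\frac{4k}{1-k}\Big)=\cosh(2L\vartheta),\qquad\text{where }\sinh^2\vartheta=\frac{2k}{1-k}\le4k.$$

The signed measure with mass $1$ at $1$ and mass $-\lambda_i$ at $q_i$ annihilates all polynomials of degree at most $L$. Its positive and negative parts each have mass $(1+\cosh 2L\vartheta)/2=\cosh^2(L\vartheta)$. Normalizing them gives two priors with equal first $L$ moments, whose masses on $w_*$ differ by
$$\cosh^{-2}(L\vartheta)\ge e^{-L^2\vartheta^2}>e^{-4kL^2}.$$
Mixing both with the same small multiple of the uniform distribution gives full support and preserves the bound $e^{-4kL^2}$.

Finally, let $\hat p$ be the average of the two distributions over complete texts. Its divergence from either is at most $p(f^L)\log2\le\kappa^{-L}$. ∎
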